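# Lower bounds for computing the pseudospectral radius and the numerical radius by eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard algorithms for the $\epsilon$-pseudospectral radius and the numerical radius of a complex $n\times n$ matrix are iterations that solve eigenvalue problems of order $2n$. For $n\ge3$ we determine how large these problems must be for iteration to become unnecessary. We work in exact arithmetic, allowing real constants, arithmetic operations, comparisons and eigenvalue problems of order at most $m$. A bounded number of steps suffices if and only if $m\ge 2n^2$ for the pseudospectral radius, and if and only if $m\ge n^2$ for the numerical radius. Below these thresholds, every algorithm in the model has error at least $\exp(-C^k)$ after $k$ steps, for almost every matrix and all large $k$, with $C$ depending only on $m$. For fixed $n$, quadratically convergent methods are therefore optimal up to a constant factor in the number of steps. The proof shows that the relevant Galois groups are full symmetric groups and that this obstruction persists under approximation.

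*Keywords:* pseudospectral radius; numerical radius; lower bound; quadratic convergence; Galois group; monodromy.

## 1. Introduction

Solutions of $x_{k+1}=Ax_k$, with $A\in\mathbb C^{n\times n}$, may grow substantially before they decay. Two quantities used to estimate this growth are the $\epsilon$-pseudospectral radius and the numerical radius,

$$\rho_\epsilon(A)=\max\{|z|:\sigma_{\min}(A-zI)\le\epsilon\},\qquad r(A)=\max\{|v^*Av|:\|v\|=1\}.$$

The spectral radius, the norm and the numerical abscissa can each be read off from one eigenvalue problem of order $n$. For $\rho_\epsilon$ and $r$, Mengi & Overton (2005) gave iterations that solve eigenvalue problems of order $2n$ at every step. They outlined a proof of quadratic convergence for $\rho_\epsilon$ under a regularity assumption, and Gürbüzbalaban (2012) proved it for $r$. Faster variants are due to Benner & Mitchell (2019) and Mitchell (2023). For the related $\mathbf H_\infty$ norm, Genin *et al.* (1998) raised the order of convergence by interpolation.

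Could a better choice of eigenvalue problems make such a method terminate, or converge faster than any fixed order? We answer this for algorithms built from real constants, exact arithmetic, comparisons and eigenvalue problems of order at most $m$. Let $n\ge3$, and put $N=2n^2$ for $\rho_\epsilon$ and $N=n^2$ for $r$. If $m\ge N$, the exact value can be found in a bounded number of steps. If $2\le m<N$, then for every algorithm and almost every $A$, the error after $k$ steps is at least

$$\exp\big(-(m!)^{7k}\big)\quad\text{for all large }k. \tag{1.1}$$

Thus the number of steps needed for accuracy $\delta$ grows at least like $\log\log(1/\delta)$. Since $2n<N$, this applies to the model in which the Mengi–Overton algorithms operate. The constant in (1.1) is not sharp.

Two kinds of earlier lower bound are close to ours. Renegar (1987) proved a $\log\log(1/\delta)$ bound for approximating polynomial zeros by arithmetic and comparisons. That bound disappears once eigenvalue problems of the same degree are allowed. Bajaj (1988) and Bannister *et al.* (2015) used Galois groups to rule out exact solutions of geometric problems, the latter even when roots of polynomials of bounded degree are available. Such arguments give no rate of approximation. Theorem 2.5 below converts a Galois obstruction into a rate. We know of no earlier lower bound for $\rho_\epsilon$ or $r$ in this model.

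Some ingredients are classical. The curve used for $r$ is that of Kippenhahn (1951), and $n^2$ is the Euclidean distance degree of a general plane curve of degree $n$ (Draisma *et al.*, 2016). Belur & Praagman (2011) reduced the $\mathbf H_\infty$ norm to the common zeros of two bivariate polynomials. We compute Galois groups by the method of Harris (1979), and the use of loops to obstruct solvability goes back to Arnold (see Khovanskii, 2014).

Section 2 treats the pseudospectral radius. We state the result in Section 2.1, compute the Galois group in Sections 2.2 and 2.3, prove the lower bound in Sections 2.4 and 2.5, and give matching algorithms in Section 2.6. Section 3 treats the numerical radius, and Section 4 lists consequences and limitations.

*Notation.* The symmetric and alternating groups are $S_N$ and $\mathrm{Alt}_N$. A *section* of a group is a quotient of a subgroup. We write $\mathbb T=(\mathbb C\setminus\{0\})^2$ and $\Theta F=z\,\partial_zF-w\,\partial_wF$. "Almost every" refers to Lebesgue measure.

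## 2. The pseudospectral radius

### 2.1 *The model of computation*

A *program of order $m\ge2$ and length $k$* is a computation tree of depth at most $k$. It acts on a list of real numbers, initially the real and imaginary parts of the entries of $A$. A step does one of the following:

- appends an arbitrary real constant;
- appends the sum, difference, product or quotient of two listed numbers, with $x/0=0$;
- branches on whether a listed number is positive;
- appends the real and imaginary parts of all eigenvalues, in lexicographic order, of a matrix $X+\mathrm iY$ of order at most $m$, where the entries of $X$ and $Y$ are listed numbers.

Each leaf designates a listed number as the output.

Square roots take a bounded number of steps. So do eigenvectors, singular values and eigenvalues of regular pencils of order at most $m$. If an angle $\theta$ is stored as $\mathrm e^{\mathrm i\theta}$, the midpoint of an arc requires only a square root. Hence an iteration of either Mengi–Overton algorithm is a program of order $2n$ whose length is bounded in terms of $n$.

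THEOREM 2.1 (THRESHOLD FOR THE PSEUDOSPECTRAL RADIUS) Let $n\ge3$, $\epsilon>0$, $\varphi=\rho_\epsilon$ and $N=2n^2$.

(a) Let $2\le m<N$. For each $k$, let $x_k(A)$ be the output of any program of order $m$ and length $k$. Then, for almost every $A\in\mathbb C^{n\times n}$,
$$|x_k(A)-\varphi(A)|\ge\exp\big(-(m!)^{7k}\big)\quad\text{for all large }k.$$

(b) There are $c>1$ and programs of order 2 and length $k$ whose error is at most $\exp(-c^k)$, for almost every $A$ and all large $k$.

(c) There is a program of order $N$ that returns $\varphi(A)$ for every $A$.

The programs in (a) need not be related to one another, so their constants may depend on the target accuracy.

COROLLARY 2.2 Under the same assumptions, let $2\le m<N$ and let $\mathcal U\subset\mathbb C^{n\times n}$ be non-empty and open. For all small $\delta>0$, any program of order $m$ with error at most $\delta$ throughout $\mathcal U$ has length at least
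$$\kappa(\delta)=\frac{\log\log(1/\delta)}{7\log m!}.$$

*Proof.* A shorter program has depth at most $k=\lceil\kappa(\delta)\rceil-1$, and $\delta<\exp(-(m!)^{7k})$. Such programs for a sequence $\delta\to0$ would contradict (a) at every point of $\mathcal U$. □

### 2.2 *Critical points*

Let $F(z,w)$ have degree at most $n$ in each variable. Its *critical points* are the common zeros of $F$ and $\Theta F$, regarded as forms of bidegree $(n,n)$ on $\mathbb P^1\times\mathbb P^1$. The *critical value* at a critical point $(z,w)\in\mathbb T$ is $zw$.

If all critical points lie in $\mathbb T$, they form a complete subvariety of an affine variety and so are finite in number. By Bézout's theorem there are then $N=2n^2$ of them, counted with multiplicity. We call $F$ *non-degenerate* if they all lie in $\mathbb T$ and are simple. This is a Zariski open condition, and over the non-degenerate polynomials the critical points form an $N$-sheeted covering.

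Consider a family of polynomials that depends rationally on complex parameters and has a non-degenerate member. The *group* of the family is the monodromy group of this covering over the parameter space. We use three standard facts (see Harris, 1979).

1. Deleting a proper subvariety of the parameter space does not change the group.
2. If substituting rational functions for the parameters gives a well-defined family with a non-degenerate member, its group is a subgroup of the original group.
3. If some non-degenerate member has $N$ distinct critical values, then $\prod_j(y-z_jw_j)$ has coefficients rational in the parameters, and its Galois group is the group of the family.

The family of interest is
$$F_{A,B}(z,w)=\det\big((B-wI)(A-zI)-\epsilon^2I\big),\qquad A,B\in\mathbb C^{n\times n}. \tag{2.1}$$

Take $B=A^*$. On the circle $|z|=\rho_\epsilon(A)$ we have $\sigma_{\min}(A-zI)\ge\epsilon$, with equality at some $z_0$. Thus $F_{A,A^*}(z,\bar z)$ is non-negative on this circle and vanishes at $z_0$. Its angular derivative $\mathrm i\Theta F_{A,A^*}$ vanishes there too. Therefore
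$$\rho_\epsilon(A)^2\ \text{ is a critical value of }F_{A,A^*}. \tag{2.2}$$

### 2.3 *The Galois group*

The polynomials (2.1) are not general among those of bidegree $(n,n)$, so results about general curves do not apply. We degenerate them to lemniscates, in which the variables separate.

LEMMA 2.3 For $n\ge3$, the family
$$\prod_{i=1}^n(z-a_i)\prod_{i=1}^n(w-b_i)-c, \tag{2.3}$$
with parameters $(a,b,c)$, has a non-degenerate member with distinct critical values, and its group is $S_N$.

*Proof.* We first consider $F=p(z)q(w)-1$, where $(p,q)$ ranges over the space $\mathcal P$ of pairs of polynomials of degree at most $n$. A point of $\mathbb T$ is critical exactly when $q(w)\ne0$ and
$$p(z)=\frac1{q(w)},\qquad p'(z)=\frac{wq'(w)}{zq(w)^2}. \tag{2.4}$$
The same holds with the roles of $(p,z)$ and $(q,w)$ exchanged. Since $n\ge3$, the value and derivative of $p$, or of $q$, can be prescribed freely at two distinct points.

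*Step 1: the boundary.* Consider the Zariski open condition
$$p,\ q,\ F(0,\cdot),\ F(\cdot,0)\ \text{ have degree $n$ and simple non-zero roots.} \tag{2.5}$$
On $z=0$, the forms $F$ and $\Theta F$ restrict to $F(0,w)$ and $-w\,\partial_wF(0,w)$. On $z=\infty$, they restrict to non-zero multiples of $q$ and $nq-wq'$. Under (2.5), neither pair has a common zero in $\mathbb P^1$. The lines $w=0,\infty$ are symmetric. So (2.5) puts all critical points in $\mathbb T$.

*Step 2: a transposition.* Let $\mathcal P_0\subset\mathcal P$ be given by $F(1,1)=0$ and $p'(1)=q'(1)=0$. This variety is smooth and irreducible. Condition (2.5) holds generically on it, because it holds for
$$p=(z-1)^n+2,\qquad q=(w-1)^n+\tfrac12.$$
For a member of $\mathcal P_0$, the expansions at $(1,1)$ begin
$$F=\alpha(z-1)^2+\beta(w-1)^2+\cdots,\qquad \Theta F=2\alpha(z-1)-2\beta(w-1)+\cdots.$$
Generically $\alpha\beta(\alpha+\beta)\neq0$. The curve $\Theta F=0$ is then smooth at $(1,1)$, and the restriction of $F$ to it has a zero of order exactly two.

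At any other critical point in $\mathbb T$, either $z\ne1$ or $w\ne1$. In the first case we can vary $p(z)$ and $p'(z)$ freely within $\mathcal P_0$, and in the second we can vary $q(w)$ and $q'(w)$. Hence $(F,\Theta F)$ is a submersion at its zeros in $\mathcal P_0\times(\mathbb T\setminus\{(1,1)\})$. By Sard's theorem, for almost every member of $\mathcal P_0$ the other $N-2$ critical points are simple.

Fix such a member. For small $\tau\ne0$, the polynomial $F-\tau$ is non-degenerate and, up to a scalar, belongs to the family. As $\tau$ circles $0$, the two critical points near $(1,1)$ are exchanged and the others return to their places.

*Step 3: double transitivity.* Let $\mathcal I$ be the variety of all $(p,q)$ together with an ordered pair of distinct critical points $(z,w),(z',w')\in\mathbb T$. By (2.4), its open subset $z\neq z'$ is an affine bundle over a Zariski open set of tuples $(q,z,w,z',w')$. This subset is therefore irreducible, of dimension
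$$(n+1)+4+(n-3)=\dim\mathcal P.$$
The same holds for the subset $w\ne w'$. The two subsets intersect and cover $\mathcal I$, so $\mathcal I$ is irreducible. The covering by ordered pairs of critical points is thus connected, which means that the group is doubly transitive.

The equation $zw=z'w'$ defines a proper subvariety of $\mathcal I$, which cannot dominate $\mathcal P$. So the critical values are generically distinct.

*Step 4: roots as parameters.* By fact 2, the group $H$ of the family $pq-c$, with $p,q$ monic, is doubly transitive. Passing from coefficients to ordered roots is a Galois covering where the roots are simple. Hence the group of (2.3) is normal in $H$. It contains the transposition of Step 2, whose loop changes only $c$. It therefore contains every transposition. □

THEOREM 2.4 (GALOIS GROUP) Let $n\ge3$, $\epsilon>0$, $\varphi=\rho_\epsilon$ and $N=2n^2$. There is a real polynomial $\Delta(A,y)$ in $y$ and the entries of $\operatorname{Re}A$ and $\operatorname{Im}A$, of degree $N$ in $y$, such that
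$$\Delta(A,\varphi(A)^2)=0\quad\text{for all }A. \tag{2.6}$$
Its Galois group over the field of complex rational functions of these entries is $S_N$.

*Proof.* Let $L$ be lower bidiagonal with diagonal $(a_i)$, and let $U$ be upper bidiagonal with diagonal $(b_i)$, both with ones on the adjacent diagonal. Put $P=\operatorname{diag}(1,\eta,\dots,\eta^{n-1})$, $Q=\operatorname{diag}(\eta^{n-1},\dots,\eta,1)$ and
$$G(z,w)=\det\begin{bmatrix}L-zI&P\\ cQ&U-wI\end{bmatrix}.$$
This family is polynomial in $(a,b,c,\eta)$. At $\eta=0$ we have $P=e_1e_1^T$ and $Q=e_ne_n^T$. Since
$$[(zI-L)^{-1}]_{n1}=\prod_i(z-a_i)^{-1},\qquad [(wI-U)^{-1}]_{1n}=\prod_i(w-b_i)^{-1},$$
taking a Schur complement shows that $G$ then equals (2.3). By Lemma 2.3, the family $G$ has group $S_N$ and generically distinct critical values. This remains true when we restrict to $c\eta\ne0$.

For $c\eta\ne0$ we have $Q=\eta^{n-1}P^{-1}$, and the same Schur complement gives
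$$G(z,w)=\det\big((PUP^{-1}-wI)(L-zI)-c\eta^{n-1}I\big).$$
Set $\mu=\epsilon^2/(c\eta^{n-1})$, $A=\mu L$ and $B=PUP^{-1}$. Then $F_{A,B}(\mu z,w)=\mu^nG(z,w)$. Scaling $z$ identifies the two coverings and multiplies all critical values by $\mu$. By facts 2 and 3, the monic polynomial of critical values of (2.1) has Galois group $S_N$.

Now make the invertible linear change of parameters $A=X+\mathrm iY$, $B=X^T-\mathrm iY^T$. For real $X,Y$, the critical points are permuted by $(z,w)\mapsto(\bar w,\bar z)$, so the coefficients are real rational functions. Clearing denominators gives $\Delta$. By (2.2), equation (2.6) holds on a dense set of matrices. It holds everywhere because $\rho_\epsilon$ is continuous (Mengi & Overton, 2005, Theorem 2.1). □

### 2.4 *Monodromy under approximation*

The next theorem says that an algebraic function cannot approximate another one extremely well without inheriting its monodromy. It places no restriction on the size of the coefficients.

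THEOREM 2.5 Let $\Delta(t,y)$ have degree $N\ge2$ in $y$ and Galois group $S_N$ over $\mathbb C(t)$, and let $T>0$. There are constants $C$ and $D_0$, depending only on $\Delta$ and $T$, with the following property.

Let $D\ge D_0$. Let $P(t,x)$ be irreducible, of positive degree in $x$ and of degree at most $D$ in each variable. Suppose $S_N$ is not a section of its Galois group over $\mathbb C(t)$. Then, for all $t_0\in[-T,T]$ outside a set of measure at most $C/D^2$,
$$P(t_0,x)=\Delta(t_0,y)=0\quad\Longrightarrow\quad|x-y|\ge\exp(-D^3). \tag{2.7}$$

*Proof.* Below, $C$ denotes constants depending only on $\Delta$ and $T$, and $D$ is large. Let $\Sigma$ be the set of zeros of the leading coefficient and the discriminant of $\Delta$. Enlarge $T$ so that $\Sigma$ lies in the square $|\operatorname{Re}t|,|\operatorname{Im}t|<T$.

Write $x_i(t)$ and $y_j(t)$ for the roots of $P$ and $\Delta$. Put $M=N\deg_xP\le ND$ and
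$$R(t,g)=\operatorname{Res}_y\big(\Delta(t,y),P(t,y+g)\big)=\sum_{l=0}^MR_l(t)g^l.$$
Away from the zeros of the leading coefficients, the roots of $R(t,\cdot)$ are the differences $x_i(t)-y_j(t)$. Each $R_l$ has degree at most $CD$. Let $Z$ consist of $\Sigma$, the zeros of the leading coefficient and discriminant of $P$, and the zeros of every $R_l\not\equiv0$. Then $|Z|\le CD^2$.

*Step 1: a grid of paths.* Call a horizontal or vertical line *clear* if its distance from $Z$ exceeds $D^{-4}$. The abscissae of vertical lines that are not clear have measure at most $C/D^2$. They form the exceptional set. The same bound holds for the ordinates of horizontal lines.

Fix a non-exceptional $t_0\in[-T,T]$. For large $D$, we can form a finite rectangular grid $\mathcal G$ from segments of clear lines, inside the square $|\operatorname{Re}t|,|\operatorname{Im}t|\le T+1$, such that $t_0\in\mathcal G$, the outer rectangle encloses $\Sigma$, and no cell contains two points of $\Sigma$. The group $\Pi=\pi_1(\mathcal G,t_0)$ then maps onto $\pi_1(\mathbb C\setminus\Sigma,t_0)$. So $\Pi$ acts on the $y_j(t_0)$ as the full group $S_N$.

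For $t\in\mathcal G$ and $\zeta\in Z$, the ratio $|t-\zeta|/|t_0-\zeta|$ and its reciprocal are at most $CD^4$. Factoring each $R_l$ gives
$$\Lambda^{-1}|R_l(t_0)|\le|R_l(t)|\le \Lambda|R_l(t_0)|\qquad(t\in\mathcal G), \tag{2.8}$$
where we may take $\mathrm e^D\le\Lambda\le\exp(CD\log D)$.

*Step 2: a circle that no root crosses.* Put $K=2^{M+2}\Lambda^2$. The $M+1$ annuli
$$\lambda/K\le|g|\le\lambda K,\qquad\lambda=K^{-3},K^{-6},\dots,K^{-3(M+1)},$$
are disjoint. Choose one that contains no root of $R(t_0,\cdot)$. Its radius $\lambda$ satisfies
$$\exp(-D^3)<\exp(-CD^2\log D)\le\lambda\le\mathrm e^{-D}. \tag{2.9}$$
Let $g_1,\dots,g_M$ be the roots at $t_0$, and let $l$ be the number with modulus less than $\lambda$.

Expand $R_M(t_0)\prod_i(g-g_i)$ into $2^M$ terms. One term takes $g$ from the $l$ factors with small roots and $-g_i$ from the others. Let $W>0$ be its modulus on $|g|=\lambda$. Every other term has modulus at most $W/K$. Hence
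$$|R_l(t_0)|\lambda^l\ge W/2,\qquad\sum_{j\ne l}|R_j(t_0)|\lambda^j\le W/(4\Lambda^2).$$
By (2.8), at every $t\in\mathcal G$ the corresponding quantities are at least $W/(2\Lambda)$ and at most $W/(4\Lambda)$. One term dominates the rest, as in Pellet's theorem, so $R(t,\cdot)$ has no root of modulus $\lambda$ for any $t\in\mathcal G$.

*Step 3: transfer of monodromy.* It follows by continuity that the relation
$$|x_i(t_0)-y_j(t_0)|<\lambda$$
is invariant under $\Pi$. Since $t_0$ is at least $D^{-4}$ from $\Sigma$, the Puiseux expansions of the $y_j$ show that distinct $y_j(t_0)$ are at least $D^{-C}>2\lambda$ apart. So each $x_i$ is related to at most one $y_j$.

If (2.7) fails, the relation is non-empty by (2.9). By transitivity, it defines a $\Pi$-equivariant map from an invariant subset of the $x_i$ onto all the $y_j$. A loop that fixes every $x_i$ must then fix every $y_j$. Thus $S_N$ is a quotient of the image of $\Pi$ in the Galois group of $P$, a contradiction. □

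### 2.5 *Proof of the lower bound*

We now restrict a program to a line of inputs.

LEMMA 2.6 Let $N\ge5$ and $2\le m<N$. Let $x(t)$ be the output of a program of order $m$ and length $k$ on $A_0+tA_1$, for $t\in\mathbb R$, and put $D=(m!)^{2k}$. There are at most $D$ irreducible polynomials $P$ such that, for all but finitely many $t$, one of them satisfies $P(t,x(t))=0$. Each has positive degree in $x$ and degree at most $D$ in each variable, and $S_N$ is not a section of its Galois group.

*Proof.* The listed numbers are semialgebraic functions of $t$. After deleting finitely many points, we obtain intervals on which the path through the tree is fixed, the listed functions are analytic, and each denominator is either identically zero or nowhere zero. On one such interval, let $\mathbb K$ be the field they generate over $\mathbb C(t)$, and let $P$ be the minimal polynomial of the output, with denominators cleared.

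*The number of polynomials.* An eigenvalue step appends $(\lambda_j+\mu_j)/2$ and $(\lambda_j-\mu_j)/(2\mathrm i)$, where $(\lambda_j)$ and $(\mu_j)$ are orderings of the eigenvalues of $X+\mathrm iY$ and $X-\mathrm iY$. Embed $\mathbb K$ in a fixed algebraic closure of $\mathbb C(t)$. The image of the list is determined by the branches taken and by these orderings. Each step offers at most $(m!)^2$ choices, so at most $D$ polynomials occur over all intervals.

*The degrees.* Only eigenvalue steps enlarge the field, each by a degree of at most $(m!)^2$. Regard the current field $\mathbb K$ as the function field of a compact Riemann surface. Let $\mathcal E$ be the least effective divisor bounding the poles of all listed functions, and put $h=\deg\mathcal E/[\mathbb K:\mathbb C(t)]$. This ratio is unaffected by extending the field, and initially $h\le1$.

An arithmetic step at most doubles $h$. For division, this uses the fact that a non-zero function has as many zeros as poles. An eigenvalue step does not increase $h$, because eigenvalues are bounded by the matrix norm. Thus, at the end, both $[\mathbb K:\mathbb C(t)]$ and $\deg\mathcal E$ are at most $D$. The first bounds $\deg_xP$. For non-constant $x$ we also have $\deg_tP\le[\mathbb K:\mathbb C(x)]\le\deg\mathcal E$, while for constant $x$ we have $\deg_tP=0$.

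*The group.* The field $\mathbb K$ is reached by a tower of extensions of degree at most $m$. Take Galois closures along the tower. Each is a splitting field, over the preceding one, of polynomials of degree at most $m$. The final Galois group therefore has a subnormal series whose factors embed in $S_m$. A simple section of the group is a section of one of these factors, and so has order at most $m!$. But $\mathrm{Alt}_N$ is simple of order $N!/2>m!$. Hence $S_N$ is not a section of this group, or of its quotient, the Galois group of $P$. □

*Proof of Theorem 2.1(a).* We use Zariski's theorem: if $V$ is the complement of a hypersurface in complex affine space, then $\pi_1(V\cap\ell)\to\pi_1(V)$ is surjective for all lines $\ell$ in a non-empty Zariski open set (see Dimca, 1992). Apply this to the zeros of the leading coefficient and discriminant of the polynomial in Theorem 2.4. A proper complex subvariety meets the real points in a null set. We can therefore fix $A_1\neq0$ so that, for almost every $A_0$, the polynomial $\Delta(A_0+tA_1,y)$ has degree $N$ and group $S_N$.

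Fix such a line and $T>0$. The square $x_k^2$ is the output of a program of length $k+1$. Put $D_k=(m!)^{2k+2}$. For large $k$, Lemma 2.6, Theorem 2.5 and (2.6) give
$$|x_k^2-\varphi^2|\ge\exp(-D_k^3) \tag{2.10}$$
for all $t\in[-T,T]$ outside a set of measure at most $D_k\cdot C/D_k^2$. These measures are summable. By the Borel–Cantelli lemma, for almost every $t$ the inequality holds for all large $k$.

The sets of matrices where (2.10) fails are semialgebraic, hence measurable. Letting $T\to\infty$ and applying Fubini's theorem, we obtain (2.10) for almost every $A$ and all large $k$. Finally, if $|x_k-\varphi|\le1$, then
$$|x_k-\varphi|\ge\frac{\exp(-(m!)^{6k+6})}{2\varphi+1},$$
which exceeds $\exp(-(m!)^{7k})$ for large $k$. □

### 2.6 *Matching algorithms*

The function $\varphi$ is semialgebraic. By quantifier elimination (Bochnak *et al.*, 1998), the statements $\varphi(A)^2\le y$ and $\varphi(A)^2=y$ can be tested with a bounded number of arithmetic operations and comparisons.

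*Proof of Theorem 2.1(b).* Start with the interval $[0,\,2\|A\|_F^2+2\epsilon^2]$, which contains $\varphi^2$, and any estimate in it. In each round, bisect the interval using the first test, apply one Newton step for $\Delta(A,\cdot)$ to the estimate, and move the result to the nearest point of the new interval.

The errors tend to zero because of the bisection, and the last operation never increases the error. For almost every $A$, the root $\varphi^2$ is simple, so convergence is eventually quadratic. Each round has bounded length. A final square root gives (b). □

For (c), fix a matrix $A_\circ$ with $\Delta(A_\circ,\cdot)\not\equiv0$.

ALGORITHM 2.7

1. Expand $\Delta(A+t(A_\circ-A),y)=\sum_jt^j\Delta_j(y)$ and find the first $\Delta_j\not\equiv0$.
2. Compute its roots as the eigenvalues of a companion matrix, which has order at most $N$.
3. Test each real root $y$ for $\varphi(A)^2=y$, and return the square root of one that passes.

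*Proof of Theorem 2.1(c).* Setting $t=1$ shows that some $\Delta_j$ is non-zero. Apply (2.6) to $A+t(A_\circ-A)$, divide by $t^j$ and let $t\to0$. By continuity of $\varphi$, we obtain $\Delta_j(\varphi(A)^2)=0$. So Algorithm 2.7 succeeds for every $A$, and its length is bounded. □

## 3. The numerical radius

Sections 2.5 and 2.6 use only the conclusion of Theorem 2.4, together with the facts that $\varphi$ is continuous, semialgebraic and between $0$ and $\|A\|+\epsilon$. The numerical radius has these last properties with $\epsilon=0$. It remains to find its Galois group.

THEOREM 3.1 (THRESHOLD FOR THE NUMERICAL RADIUS) For $n\ge3$, Theorems 2.1 and 2.4 and Corollary 2.2 hold with $\varphi=r$ and $N=n^2$.

*Proof.* In Section 2.2, use polynomials of total degree at most $n$, and regard $F$ and $\Theta F$ as forms of degree $n$ on $\mathbb P^2$. The Bézout number is now $n^2$. Replace (2.1) by
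$$F_{A,B}(z,w)=\det(2I-zA-wB). \tag{3.1}$$
For $A\ne0$, the matrix $2I-zA-\bar zA^*$ is positive semidefinite on the circle $|z|=1/r(A)$ and singular at some point of it. As in (2.2), $r(A)^{-2}$ is a critical value of $F_{A,A^*}$.

We claim that Lemma 2.3 holds for the family
$$\prod_{i=1}^n(z-a_i)-c\prod_{i=1}^n(w-b_i). \tag{3.2}$$
Follow its proof with $F=p(z)+q(w)$. Equations (2.4) become
$$p(z)=-q(w),\qquad p'(z)=wq'(w)/z,$$
which again prescribe the value and derivative of $p$, or symmetrically of $q$.

In Step 1, the lines $z=0$ and $w=0$ are treated as before. On the line at infinity, the two forms restrict to $p_nz^n+q_nw^n$ and $n(p_nz^n-q_nw^n)$, where $p_n,q_n\ne0$ are the leading coefficients. These have no common zero.

In Step 2, $\mathcal P_0$ is a linear space, and (2.5) holds for $p=(z-1)^n+3$, $q=2(w-1)^n-3$. The rest of Step 2 and all of Step 3 are unchanged.

In Step 4, the loop $F-\tau$ now moves the roots of $p$. They are simple by (2.5), so each returns to its place when the loop is small. The transposition therefore belongs to the group of (3.2), and the claim follows.

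Let $E(z,w)=E_0+zE_1+wE_2$ have diagonal entries $z-a_i$, entries $-(w-b_i)$ in positions $(i,i+1)$, the entry $-c(w-b_n)$ in position $(n,1)$, and zeros elsewhere. Its determinant is (3.2), and $E_0$ is generically invertible. With
$$A=-2E_0^{-1}E_1,\qquad B=-2E_0^{-1}E_2,$$
the polynomial (3.1) is a non-zero multiple of (3.2). So (3.1) has group $S_N$ and generically distinct critical values.

Define $\Delta$ as in the last paragraph of the proof of Theorem 2.4, using the reciprocals of the critical values. Taking reciprocals does not change the Galois group. This proves Theorem 2.4 for $r$, and the other statements follow. □

## 4. Consequences and limitations

The thresholds restrict reductions between the two problems. Let $n\ge3$ and $3\le\nu<\sqrt2\,n$. The numerical radius of a $\nu\times\nu$ matrix is computed by a program of order $\nu^2<2n^2$. Hence a bounded number of such numerical radii, combined with boundedly many steps of order less than $2n^2$, cannot give $\rho_\epsilon$ on any open set of $n\times n$ matrices.

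Quadratic order is also necessary for real data. If $A=X+\mathrm iY$, the real matrix $\begin{bmatrix}X&-Y\\Y&X\end{bmatrix}$ is unitarily similar to $A\oplus\bar A$ and has the same two radii as $A$. So the bound of Corollary 2.2 holds, up to an additive constant, in the worst case over real matrices of order $2n$ and norm at most one. We have not determined the exact thresholds for real matrices.

Our bounds concern exact arithmetic, with $n$ fixed and $\delta\to0$. They do not compare running times at a fixed precision, and Algorithm 2.7 is not intended for practical use. The model also excludes transcendental functions, so a method that applies Newton's iteration on the circle is covered only if the circle is parametrized algebraically.

## References

BAJAJ, C. (1988) The algebraic degree of geometric optimization problems. *Discrete Comput. Geom.*, **3**, 177–191.

BANNISTER, M. J., DEVANNY, W. E., EPPSTEIN, D. & GOODRICH, M. T. (2015) The Galois complexity of graph drawing. *J. Graph Algorithms Appl.*, **19**, 619–656.

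BELUR, M. N. & PRAAGMAN, C. (2011) An efficient algorithm for computing the $H_\infty$ norm. *IEEE Trans. Automat. Control*, **56**, 1656–1660.

BENNER, P. & MITCHELL, T. (2019) Extended and improved criss-cross algorithms for computing the spectral value set abscissa and radius. *SIAM J. Matrix Anal. Appl.*, **40**, 1325–1352.

BOCHNAK, J., COSTE, M. & ROY, M.-F. (1998) *Real Algebraic Geometry*. Berlin: Springer.

DIMCA, A. (1992) *Singularities and Topology of Hypersurfaces*. New York: Springer.

DRAISMA, J., HOROBEŢ, E., OTTAVIANI, G., STURMFELS, B. & THOMAS, R. R. (2016) The Euclidean distance degree of an algebraic variety. *Found. Comput. Math.*, **16**, 99–149.

GENIN, Y., VAN DOOREN, P. & VERMAUT, V. (1998) Convergence of the calculation of $H_\infty$-norms and related questions. *Proceedings of MTNS-98*, Padova.

GÜRBÜZBALABAN, M. (2012) Theory and methods for problems arising in robust stability, optimization and quantization. *Ph.D. Thesis*, New York University.

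HARRIS, J. (1979) Galois groups of enumerative problems. *Duke Math. J.*, **46**, 685–724.

KHOVANSKII, A. (2014) *Topological Galois Theory*. Heidelberg: Springer.

KIPPENHAHN, R. (1951) Über den Wertevorrat einer Matrix. *Math. Nachr.*, **6**, 193–228.

MENGI, E. & OVERTON, M. L. (2005) Algorithms for the computation of the pseudospectral radius and the numerical radius of a matrix. *IMA J. Numer. Anal.*, **25**, 648–669.

MITCHELL, T. (2023) Convergence rate analysis and improved iterations for numerical radius computation. *SIAM J. Sci. Comput.*, **45**, A753–A780.

RENEGAR, J. (1987) On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity*, **3**, 90–113.
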